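# On Stackelberg Pricing with Many Followers Beyond Uniform Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg matroid pricing, a *leader* prices some items, the other items have fixed non-negative costs, and every *follower* buys a cheapest basis of his own matroid. Supply is unlimited. Böhnlein and Schaudt maximize the leader's revenue in polynomial time for any number of uniform followers.

We ask how far the followers may deviate from being uniform. If each follower may refuse a single item, the problem becomes NP-hard. In contrast, it remains polynomial for sparse paving matroids whose circuit-hyperplanes are listed.

More generally, we settle every minor-closed class of matroids when the number of followers is part of the input. For matroids given by their rank and non-spanning circuits, the problem is NP-hard if the class contains one of four explicit obstructions, and polynomial otherwise. For independence oracles there is exactly one further obstruction.

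Only one of the obstructions causes APX-hardness. Without it there is a quasi-polynomial time approximation scheme. Moreover, every minor-closed class that omits some matroid of rank one admits a constant-factor approximation in polynomial time.

**Keywords:** Algorithmic pricing · Stackelberg games · Matroid minors · Complexity dichotomy

## 1 Introduction

A seller, the *leader*, posts prices for her items, while her competitors offer further items at fixed costs. Each customer, or *follower*, then buys a cheapest set of items that meets his requirements. The leader anticipates these decisions and wants to maximize her revenue. We consider followers whose feasible sets are the bases of a matroid.

With many followers, very few cases of this problem are known to be tractable. Böhnlein and Schaudt [6] found one. They give a polynomial time algorithm for uniform matroids, where each follower only needs a certain number of items. They also show that partition matroids are NP-hard, and remark that they know of no other Stackelberg pricing problem that is tractable with multiple followers.

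Uniform followers treat all items alike, so the leader only has to choose a multiset of prices. It is natural to ask whether this symmetry is needed. *Which deviations from uniformity can the leader handle when there are many followers?*

**Our Results.** We answer this question for every class $\mathcal C$ of matroids that is closed under minors and isomorphism. Minors are natural here, since a free item is in effect contracted and a prohibitively expensive one is deleted.

Let $U_{s,t}$ be the uniform matroid of rank $s$ on $t$ items. Let $R_{a,t}=U_{1,a}\oplus U_{0,t}$, which describes a follower who needs one out of $a$ items and ignores $t$ others. Let $V_t$ be the matroid of rank $t$ on $2t$ items in which exactly one $t$-set is not a basis. We consider six conditions on $\mathcal C$.

- **(O1)** $R_{3,t}\in\mathcal C$ for all $t$.
- **(O2)** The graphic matroid $M(K_{2,t})$ is in $\mathcal C$ for all $t$.
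- **(O3)** $U_{t,2t}\oplus U_{0,1}\in\mathcal C$ for all $t$.
- **(O4)** Both $U_{t,2t}\in\mathcal C$ and $R_{2,t}\in\mathcal C$ for all $t$.
- **(O5)** $V_t\in\mathcal C$ for all $t$.
- **(O6)** $R_{t,t}\in\mathcal C$ for all $t$.

Suppose that each matroid is given *explicitly*, by its rank and its non-spanning circuits. A uniform follower is then given by his rank alone, as in [6]. Our main result (Theorem 5.4) is that pricing is NP-hard if one of (O1)–(O4) holds, and polynomial otherwise. If the matroids are given by independence oracles, then (O5) is the only additional obstruction.

Thus symmetry is not needed. Every follower may forbid many subsets of the size he wants, provided that the remaining ones are the bases of a sparse paving matroid. Yet by (O3), one forbidden *item* per follower makes the problem hard. The hardness comes from the interaction of the followers, since all matroids in (O1)–(O4) can be priced in polynomial time for a single follower [6, 9].

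We also classify approximability (Theorem 6.3). Altogether there are five kinds of classes, listed in Table 1.

**Table 1.** Pricing with many followers from a minor-closed class. QPTAS stands for quasi-polynomial time approximation scheme. The lower bounds in the last two rows follow from [13] and [10]. The last one assumes that NP has no quasi-polynomial time algorithms.

| Conditions | Complexity | Example |
|---|---|---|
| none of (O1)–(O5) | poly-time, even with oracles | uniform |
| (O5), none of (O1)–(O4) | poly-time for explicit input, exponential with oracles | sparse paving |
| one of (O2)–(O4), not (O1) | NP-hard, QPTAS | uniform plus at most one loop |
| (O1), not (O6) | APX-hard, constant factor in poly-time | rank at most 1, at most 3 non-loops |
| (O6) | hard within almost logarithmic factors | partition, laminar, graphic |

Section 2 introduces the model and two lemmas on minors. Sections 3 and 4 give the exact algorithms. Section 5 proves the lower bounds and the main theorem. Section 6 treats approximation, and Section 7 lists open questions.

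**Related Work.** Stackelberg pricing goes back to the toll-setting model of Labbé et al. [16]. Cardinal et al. show that the problem with one graphic follower is APX-hard [8], and polynomial for bounded treewidth [9]. Böhnlein and Schaudt [6] solve the case of one laminar follower. Berbeglia and Joret [5] relate matroid pricing to assortment optimization. Cristi and Schröder [11] show that negative prices do not help with matroid followers.

For multiple followers, a single price gives a logarithmic approximation [4, 7]. Jungnitsch et al. [15] study multiple followers who buy closed sets of a digraph. Followers of rank one are the min-buying customers of unit-demand pricing, whose hardness was studied by Guruswami et al. [13] and Chalermsook et al. [10].

On the matroid side, our explicit input is one of the descriptions compared by Mayhew [17]. The thin matroids used below are the $(1,k)$-uniform matroids of Drummond [12].

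## 2 Preliminaries

**Stackelberg Pricing.** The ground set $E$ consists of a set $E_p$ of $n$ *priceable* items and a non-empty set $E_f$ of *fixed-cost* items. Each follower buys a basis of minimum total price and cost, and breaks ties in favor of the leader. She receives the prices of the priceable items in all these bases. To keep the revenue bounded, $E_f$ must be spanning for every follower.

> STACKELBERG $\mathcal C$-PRICING
>
> **Input:** A set $E=E_f\,\dot\cup\,E_p$, costs $c:E_f\to\mathbb Q_{\ge0}$, and matroids $M_1,\dots,M_\ell\in\mathcal C$ on $E$, each spanned by $E_f$.
>
> **Objective:** Find prices $p:E_p\to\mathbb Q_{\ge 0}$ with maximum revenue $\operatorname{rev}(p)$.

The optimum is denoted by $\operatorname{rev}^*$. Membership in $\mathcal C$ is a promise, and the degrees of our polynomials may depend on $\mathcal C$. Explicit input provides an independence oracle, since a set is independent if and only if its size is at most the rank and it contains no listed circuit.

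**Matroids.** We use the terminology of Oxley [18]. The rank function and closure of $M_i$ are $r_i$ and $\operatorname{cl}_i$. The *nullity* of a set $X$ is $|X|-r(X)$, and it is monotone in $X$. The *corank* is the nullity of the ground set. A *cocircuit* is the complement of a hyperplane. An item lies outside the closure of $X$ if and only if it lies in a cocircuit disjoint from $X$. Every cocircuit of $M_i$ meets $E_f$, and $M_i$ has corank at least $n$.

**Schedules.** A *schedule* is an ordering $h_1,\dots,h_n$ of $E_p$ with prices $p_1\le\dots\le p_n$. We write

$$X_j=\{h_1,\dots,h_j\},\qquad F_q=\{g\in E_f:c(g)<q\},\qquad M_i^q=(M_i/F_q)|E_p .$$

The followers run the greedy algorithm, with priceable items first in case of ties. Hence follower $i$ buys $h_j$ if and only if $h_j\notin\operatorname{cl}_i(X_{j-1}\cup F_{p_j})$. Equivalently, $X_{j-1}$ does not span $h_j$ in $M_i^{p_j}$. Therefore

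$$\operatorname{rev}(p)=\sum_{j=1}^n\sum_{i=1}^\ell p_j\big(r_i(X_j\cup F_{p_j})-r_i(X_{j-1}\cup F_{p_j})\big).\tag{1}$$

The sum telescopes over equally priced items, so their order is irrelevant. Lowering prices while keeping the order preserves every sale.

Let $\mathcal P=c(E_f)$. An item priced above $\max\mathcal P$ is never sold, and we call it *withheld*. Raising a price $q\le\max\mathcal P$ to the next value of $\mathcal P$ does not change $F_q$. This gives the following observation.

**Lemma 2.1 (Cardinal et al. [8]).** *The revenue does not decrease if withheld items are priced at $\max\mathcal P$ and all other prices are rounded up to $\mathcal P$.*

**Excluded Minors.** In each sequence of matroids in (O1)–(O6), every member is a minor of the next. So a class that omits one member omits all later ones. The next two lemmas describe what such an omission implies.

**Lemma 2.2.** *Suppose that $M$ has no $R_{a,k}$-minor and that $X$ has nullity at least $k$. Then every cocircuit disjoint from $X$ has fewer than $a$ items.*

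*Proof.* Let $D$ be such a cocircuit. Its complement is a hyperplane of some nullity $t\ge k$. Contracting a basis of this hyperplane gives $R_{|D|,t}$. □

A matroid is *$k$-thin* if all its non-spanning sets have nullity less than $k$. Contraction preserves this property. We set $\nu_k=2k\cdot4^k$.

**Lemma 2.3.** *Let $k\ge3$, and let $M$ be $k$-thin with rank $s\ge k$ and corank at least $\nu_k$.*

1. *$M$ has a $U_{k,2k}$-minor.*
2. *If some circuit has rank at most $s-k$, then $M$ has a $(U_{k,2k}\oplus U_{0,1})$-minor.*
3. *If some non-spanning circuit has at least $k$ items, then $M$ has a $V_k$-minor.*

*Proof.* Let $I$ be independent of size $s-k$. Then $M/I$ is $k$-thin, has rank $k$, and has at least $\nu_k$ items. Let $A$ be a $k$-set that is a basis or a circuit of $M/I$.

Start with $Y=A$. As long as $|Y|<2k$, add an item that is not spanned in $M/I$ by any $k-1$ items of $Y$. This is possible because there are fewer than $4^k$ closures to avoid, and each has at most $2k-2$ items.

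In the end, every $k$-subset of $Y$ other than $A$ is independent. Indeed, its part in $A$ is independent, and its other items can be added in the order in which they were chosen. So $(M/I)|Y$ is $U_{k,2k}$ if $A$ is a basis, and $V_k$ if $A$ is a circuit. This proves part 1.

For the other parts, let $C$ be the circuit and $e\in C$. In part 2, choose $I\supseteq C-e$. Then $e$ is a loop of $M/I$, and we add it to the uniform restriction.

In part 3, extend $C-e$ to a basis $B$. Choose $b\in B\setminus C$ and $A'\subseteq C-e$ with $|A'|=k-1$, and let $I=B\setminus(A'+b)$. In $M/I$, the fundamental circuit of $e$ with respect to $A'+b$ is $A'+e$. We take this circuit as $A$. □

## 3 Matroids Without Large Uniform Minors

Our first algorithm covers the classes that omit a uniform matroid and satisfy neither (O1) nor (O2). In these classes, every cocircuit is either tiny or contains almost all priceable items.

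**Lemma 3.1.** *Let $k\ge3$ and $n\ge\nu_k$. Suppose that $M_i$ has none of $R_{3,k}$, $M(K_{2,k})$ and $U_{k,2k}$ as a minor. Then every cocircuit $D$ of $M_i$ with $|D|\ge3$ satisfies $|E_p\setminus D|<3k$.*

*Proof.* In the dual $N=M_i^*$, the set $E_p$ is independent and $D$ is a circuit. The items of $D$ lie in distinct parallel classes, so there is a simplification $N_0$ of $N$ that contains $D$.

The matroid $N_0^*$ is a minor of $M_i$, and all its cocircuits have at least three items. By Lemma 2.2 it is $k$-thin. Its corank is the rank of $N$, which is at least $n$. By Lemma 2.3, its rank is therefore less than $k$. The complement of $D$ in $N_0^*$ is a hyperplane, so it has at most $(k-2)+(k-1)$ items. Hence fewer than $2k$ parallel classes of $N$ miss $D$.

Suppose that $k$ items of $D$ each have a parallel item in $N$. Restrict $N$ to $D$ and these $k$ additional items, and contract the rest of $D$. We obtain the graphic matroid of a $k$-cycle with doubled edges. This is the dual of $M(K_{2,k})$, a contradiction. So fewer than $k$ parallel classes meet $D$ and contain a further item.

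Every item of $E_p\setminus D$ lies in a class of one of these two types. Each class contains at most one item of $E_p$. □

**Theorem 3.1.** *Let $k\ge3$, and suppose that $\mathcal C$ omits $R_{3,k}$, $M(K_{2,k})$ and $U_{k,2k}$. Then* STACKELBERG $\mathcal C$-PRICING *can be solved in polynomial time with independence oracles.*

*Proof.* If $n<\nu_k$, we try all price functions with values in $\mathcal P$. Otherwise, consider a position $j>3k$ of any schedule. By Lemma 3.1, every cocircuit disjoint from $X_{j-1}$ has at most two items. So follower $i$ buys $h_j$ if and only if $M_i$ has a cocircuit $\{h_j,g\}$ with $g\in E_f$ and $c(g)\ge p_j$. This condition depends only on the item and its own price.

We enumerate the first $3k$ items and their prices in $\mathcal P$. For each choice, every remaining item independently receives its best price among the values of $\mathcal P$ that are at least $p_{3k}$. □

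## 4 Nearly Uniform Matroids

We turn to classes that may contain all uniform matroids. Call a set *irregular* if it is dependent and not spanning. In a matroid of rank $s$, every other set $W$ has rank $\min\{|W|,s\}$. We first show that pricing is polynomial in the number of irregular sets, and then bound this number.

A *chain* from $A$ to $B$ is a sequence of sets that leads from $A$ to $B$ by adding one item at a time. Given a family $\mathcal L\subseteq2^{E_p}$, a chain is *clean* if no set strictly between its ends belongs to $\mathcal L$. We find clean chains by the usual first-passage count for lattice paths that avoid given points.

**Lemma 4.1.** *For $A\subsetneq B$ in $\mathcal L$, we can find a clean chain from $A$ to $B$, or decide that none exists, in time polynomial in $n$ and $|\mathcal L|$.*

*Proof.* For $C\in\mathcal L$ and any $X\subsetneq C$, let $\pi(X,C)$ be the number of clean chains from $X$ to $C$. We classify all chains from $X$ to $C$ by their first member of $\mathcal L$ after $X$. This gives

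$$\pi(X,C)=|C\setminus X|!-\sum_{C'\in\mathcal L,\ X\subsetneq C'\subsetneq C}\pi(X,C')\cdot|C\setminus C'|!\,.$$

For a given $X$, we compute these numbers by increasing $|C|$. They have $O(n\log n)$ bits.

If $\pi(A,B)>0$, start at $X=A$. As long as $|B\setminus X|\ge2$, there is an item $h\in B\setminus X$ with $X+h\notin\mathcal L$ and $\pi(X+h,B)>0$, and we move to $X+h$. The last step leads to $B$. □

In the next lemma, we allow $M_i$ to have its own ground set $E_i$ with $E_p\subseteq E_i\subseteq E$.

**Lemma 4.2.** *Given the lists of all irregular sets of $M_1,\dots,M_\ell$, optimal prices can be computed in time polynomial in the size of the instance and of these lists.*

*Proof.* Let $\mathcal L$ consist of $\emptyset$, $E_p$, and the sets $W\cap E_p$ for all listed $W$. Define

$$G(X,q)=q\sum_{i=1}^\ell r_i\big((X\cup F_q)\cap E_i\big).$$

By (1), a schedule earns $\sum_j \big(G(X_j,p_j)-G(X_{j-1},p_j)\big)$. If $X\notin\mathcal L$, then none of the sets in the definition of $G(X,q)$ is irregular. In this case $G(X,q)$ depends only on $|X|$ and $q$.

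Store one clean chain for every pair of members of $\mathcal L$ that has one. The union of these chains is a digraph $H$ of polynomial size. Every path from $\emptyset$ to $E_p$ in $H$ describes an ordering of $E_p$.

Take an optimal schedule with prices in $\mathcal P$, and cut its chain $X_0,\dots,X_n$ at the members of $\mathcal L$. Replace every piece by the stored chain with the same ends, and keep the sequence of prices. This only exchanges sets outside $\mathcal L$ for sets outside $\mathcal L$ of the same size. So the revenue is unchanged, and some optimal schedule follows a path of $H$.

We find it by dynamic programming. For $q,q'\in\mathcal P$, let $\Lambda(\emptyset,q)=0$ and

$$\Lambda(X',q')=\max\big\{\Lambda(X,q)+G(X',q')-G(X,q'):\ (X,X')\text{ is an arc of }H,\ q\le q'\big\}.$$

Then $\operatorname{rev}^*=\max_q\Lambda(E_p,q)$. □

The irregular sets of a sparse paving matroid are its circuit-hyperplanes. So Lemma 4.2 already covers these matroids, and for empty lists it recovers the result of [6] on uniform matroids. The main result of this section is more general.

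**Theorem 4.1.** *Let $k\ge3$, and suppose that $\mathcal C$ omits $R_{2,k}$ and $U_{k,2k}\oplus U_{0,1}$. Then* STACKELBERG $\mathcal C$-PRICING *can be solved in polynomial time for explicit input. If $\mathcal C$ also omits $V_k$, then independence oracles suffice.*

*Proof.* As before, we may assume that $n\ge\nu_k$. The coloops of $M_i$ are fixed-cost items, and deleting them changes no term of (1). Let $M$ be the resulting matroid and let $s$ be its rank. Its corank is still at least $n$. All its cocircuits have at least two items, so it is $k$-thin by Lemma 2.2.

Every circuit of $M$ has rank greater than $s-k$. This is trivial for $s<k$, and follows from part 2 of Lemma 2.3 otherwise. An irregular set therefore contains a non-spanning circuit with at least $s-k+2$ items. By thinness, it has at most $s+k-2$ items. So it arises from a non-spanning circuit by adding fewer than $2k$ items. For explicit input, we can thus list all irregular sets in polynomial time and apply Lemma 4.2.

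Now suppose that $V_k\notin\mathcal C$. If $s\ge2k$, then all circuits have more than $k$ items, and by part 3 of Lemma 2.3 they are all spanning. If $s<2k$, then non-spanning circuits have fewer than $2k$ items. In both cases we can list the non-spanning circuits with polynomially many queries. □

## 5 The Obstructions

We now show that the two algorithms cover all tractable classes, unless P = NP. A follower *with choice set $S$* has the matroid of rank one whose non-loops are the items of $S$.

**Theorem 5.1.** STACKELBERG $\mathcal C$-PRICING *with explicit input is APX-hard under* (O1) *and NP-hard under* (O2).

*Proof.* We reduce from VERTEX COVER in cubic graphs, which is APX-hard [1]. Let the graph have vertex set $E_p$, $\mu=3n/2\ge6$ edges, and vertex cover number $\tau\ge n/2$. There is one item $g_0$ of cost 1, and one item $g_v$ of cost 2 for every vertex $v$.

By Lemma 2.1, the leader chooses a set $X$ of vertices with price 1, and prices the others at 2. Let $e(X)$ be the number of edges that meet $X$. In both constructions, the revenue will be a constant plus $2e(X)-|X|$. The maximum of $2e(X)-|X|$ is $2\mu-\tau$, because $X$ extends to a vertex cover of size at most $|X|+\mu-e(X)$.

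*Condition (O1).* This is essentially the reduction of [13], see also [6]. For every edge $uv$, take two followers with choice set $\{u,v,g_0\}$. For every vertex $v$, take one with choice set $\{v,g_v\}$. The revenue is $2n+2e(X)-|X|$, so $\operatorname{rev}^*=5n-\tau\le9\tau$. Revenue $(1-\varepsilon)\operatorname{rev}^*$ thus yields a vertex cover of size at most $(1+9\varepsilon)\tau$.

*Condition (O2).* For every edge $uv$, take two followers with the following graphic matroid. Two nodes are joined by the five parallel edges $u,v,g_u,g_v,g_0$. For every other vertex $w$, they are also joined by a path with the two edges $w$ and $g_w$. This graph is a minor of $K_{2,n+3}$ and has $O(n^2)$ circuits.

Such a follower buys every vertex $w\ne u,v$. In addition, he pays 1 if $X$ meets $uv$, and nothing otherwise. Together these followers pay $2e(X)+(2\mu-6)(2n-|X|)$.

For every vertex $w$, add $2\mu-7$ followers with choice set $\{w,g_0\}$. They pay $(2\mu-7)|X|$, which gives the desired total. They belong to $\mathcal C$ because $R_{2,t}$ is a minor of $M(K_{2,t+2})$: contract one of the $t+2$ paths completely, and one edge in each of $t$ others. □

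For (O3) and (O4) we need a different idea. Uniform followers can reward prices according to their *position* in the schedule, and the other followers can reward prices according to the *item*. Each type of reward is easy to optimize alone, but their sum is not.

> LEVEL ASSIGNMENT
>
> **Input:** A set $E_p$ of $n$ items, and tables $\alpha:E_p\times[L]\to\{0,1\}$ and $\beta:[n]\times[L]\to\{0,1\}$.
>
> **Objective:** Find an ordering $h_1,\dots,h_n$ and levels $\lambda_1\le\dots\le\lambda_n$ in $[L]$ with maximum *score* $\sum_j\big(\alpha(h_j,\lambda_j)+\beta(j,\lambda_j)\big)$.

**Lemma 5.1.** LEVEL ASSIGNMENT *is NP-hard.*

*Proof.* Take a 3-CNF formula with $n$ occurrences of literals. These occurrences are the positions. We sort them by variable, and for each variable we put the positive occurrences first. The variable $x_a$ owns the levels $4a-3,\dots,4a$. There is one item per clause, and dummy items bring the number of items to $n$. The entries equal to 1 are as follows.

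- A positive occurrence of $x_a$ has $\beta=1$ at the levels $4a-3$ and $4a-1$.
- A negative occurrence of $x_a$ has $\beta=1$ at the levels $4a-2$ and $4a$.
- A clause has $\alpha=1$ at level $4a-1$ if it contains $x_a$, and at level $4a-2$ if it contains $\neg x_a$.
- A dummy has $\alpha=1$ at all levels.

Suppose that the formula has a satisfying assignment. If $x_a$ is true, give its positive and negative occurrences the levels $4a-1$ and $4a$, respectively. If it is false, use $4a-3$ and $4a-2$. Place each clause at one of its own true occurrences, and fill up with dummies. The score is $2n$.

Conversely, suppose that the score is $2n$. Level $4a-1$ appears only at positive occurrences of $x_a$. Level $4a-2$ appears only at negative occurrences of $x_a$, which come later. As the levels are non-decreasing, at most one of these two is used. Setting $x_a$ true exactly when level $4a-1$ is used satisfies every clause. □

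To express the score as revenue, let $d_\lambda=L+1-\lambda$ and $q_\lambda=1/d_\lambda$. We take $n$ fixed-cost items of cost $q_\lambda$ for each $\lambda\in[L]$. A schedule with prices $p_j=q_{\lambda_j}$ is then the same as a solution of LEVEL ASSIGNMENT.

**Lemma 5.2.** *Let $\Gamma\ge1$ be an integer and $\gamma:[n]\times[L]\to\{-\Gamma,\dots,\Gamma\}$. In time polynomial in $n$, $L$ and $\Gamma$, we can construct uniform followers who together pay a constant plus $\sum_j\gamma(j,\lambda_j)$.*

*Proof.* Let $K=(2n+1)\Gamma L$. For $j\in[n]$ and $\lambda\in[L]$, define

$$W\big((\lambda-1)n+j\big)=d_\lambda\big(K-2\Gamma j+\gamma(j,\lambda)\big),$$

and let $W(nL+1)=0$. For fixed $\lambda$, the second factor is non-increasing in $j$ and lies between $K-K/L$ and $K$. Moreover, $d_\lambda(K-K/L)\ge(d_\lambda-1)K$. So $W$ is non-increasing.

For every $s\in[nL]$, take $W(s)-W(s+1)$ uniform followers of rank $s$. The item $h_j$ has number $(\lambda_j-1)n+j$ in the greedy order of $E$. It is therefore sold $W((\lambda_j-1)n+j)$ times, and earns $K-2\Gamma j+\gamma(j,\lambda_j)$. □

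**Theorem 5.2.** STACKELBERG $\mathcal C$-PRICING *with explicit input is NP-hard under* (O3) *and under* (O4).

*Proof.* In both cases $\mathcal C$ contains all uniform matroids. By Lemmas 2.1 and 5.1, it suffices to make the revenue equal to the score plus a constant.

We use tables $T$ with $T(h,\lambda)\in\{d_\lambda L,\ d_\lambda(L+1)\}$ and $T(h,L+1)=0$. Any such table is non-increasing in $\lambda$, because $dL\ge(d-1)(L+1)$ for $d\le L$.

*Condition (O4).* Let $T(h,\lambda)=d_\lambda(L+\alpha(h,\lambda))$. For all $h$ and $\lambda$, take $T(h,\lambda)-T(h,\lambda+1)$ followers whose choice set consists of $h$ and an item of cost $q_\lambda$. At level $\lambda$, the item $h$ is bought by $T(h,\lambda)$ of these followers and earns $L+\alpha(h,\lambda)$. Add the followers of Lemma 5.2 for $\gamma=\beta$.

*Condition (O3).* Let $T(a,\lambda)=d_\lambda(L+1-\alpha(a,\lambda))$. For all $a\in E_p$ and $\lambda$, take $T(a,\lambda)-T(a,\lambda+1)$ followers who have $a$ as a loop and are uniform of rank $\lambda n$ on $E-a$. These matroids lie in $\mathcal C$. Among the priceable items, such a follower buys exactly those that differ from $a$ and have level at most $\lambda$. So an item $h$ at level $\lambda$ earns

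$$q_\lambda\sum_{a\ne h}T(a,\lambda)=\alpha(h,\lambda)+\varphi(\lambda),\qquad\text{where }\ \varphi(\lambda)=(n-1)(L+1)-\sum_{a\in E_p}\alpha(a,\lambda).$$

Add the followers of Lemma 5.2 for $\gamma(j,\lambda)=\beta(j,\lambda)-\varphi(\lambda)$. □

For oracles, we use the standard device of hiding one non-basis in a uniform matroid (cf. [14]).

**Theorem 5.3.** *Under* (O5), *every deterministic algorithm for optimal prices needs $2^{\Omega(|E|)}$ independence queries in the worst case.*

*Proof.* Take $2t$ priceable items, one item $g_0$ of cost $t$, and $t+1$ items of cost $t+1$. There is one follower. His matroid has rank $t+1$, and its only non-basis is $Y+g_0$ for an unknown $t$-set $Y\subseteq E_p$. This is a contraction of $V_{2t+1}$.

If the items of $X$ have price $t$ and the others have price $t+1$, the revenue is

$$t\cdot r(X)+(t+1)\big(t+1-r(X+g_0)\big).$$

This equals $t(t+1)+1$ for $X=Y$, and is at most $t(t+1)$ otherwise. So optimal prices reveal $Y$ after the rounding of Lemma 2.1.

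Answer all queries as the uniform matroid would. Each query excludes at most one candidate for $Y$, so at least $\binom{2t}{t}-1$ queries are needed. □

We can now prove the main result.

**Theorem 5.4.** *Let $\mathcal C$ be a minor-closed class of matroids.*

1. *For explicit input,* STACKELBERG $\mathcal C$-PRICING *is NP-hard if one of* (O1)–(O4) *holds. Otherwise it can be solved in polynomial time.*
2. *Suppose that none of* (O1)–(O4) *holds. Then the problem can be solved in deterministic polynomial time with independence oracles if and only if* (O5) *fails.*

*Proof.* The lower bounds are Theorems 5.1–5.3. Suppose that (O1)–(O4) fail. For all large $k$, the class omits $R_{3,k}$, $M(K_{2,k})$ and $U_{k,2k}\oplus U_{0,1}$, and it omits $V_k$ if (O5) fails. It also omits $U_{k,2k}$ or $R_{2,k}$. Theorem 3.1 applies in the first case, and Theorem 4.1 in the second. □

## 6 Approximation

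Approximability turns out to depend only on the matroids of rank one in $\mathcal C$. Both algorithms of this section are deterministic and need only independence oracles.

**An Approximation Scheme.** Suppose that $R_{3,k}\notin\mathcal C$. For $N=M_i^q$, let $\rho$ be its rank, let $Z$ be its set of coloops, and let $s=\rho-|Z|$. We approximate the rank function of $N$ by

$$\hat r(Y)=\min\{|Y|,\ |Y\cap Z|+s\}.$$

**Lemma 6.1.** *Every $Y\subseteq E_p$ satisfies $\hat r(Y)-k\le r_N(Y)\le\hat r(Y)$. If $|Y|\ge\rho+k$, then $r_N(Y)=|Y\cap Z|+s$.*

*Proof.* The upper bound is clear, and so is the lower bound if $Y$ has nullity less than $k$. It remains to show that a set $Y$ of nullity at least $k$ in $N$ spans $E_p\setminus Z$.

Let $h\in E_p$ be an item that $Y$ does not span. Some cocircuit $D$ of $M_i$ contains $h$ and misses $Y\cup F_q$. The latter set has nullity at least $k$ in $M_i$, so $|D|\le2$ by Lemma 2.2. Since $D$ meets $E_f$, it misses $(E_p-h)\cup F_q$. Hence $h\in Z$. □

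The revenue is thus close to a difference of simple concave functions. We linearize the subtracted ones by exhaustive sampling, a technique of Arora et al. [2].

**Theorem 6.1.** *Suppose that* (O1) *fails. For every fixed $\varepsilon>0$, prices with revenue at least $(1-\varepsilon)\operatorname{rev}^*$ can be computed in quasi-polynomial time.*

*Proof.* It suffices to achieve $(1-7\varepsilon)\operatorname{rev}^*$ for rational $\varepsilon\le1/2$. Giving all items the same price $q$ shows that

$$q\sum_{i=1}^\ell r(M_i^q)\le\operatorname{rev}^*.\tag{2}$$

*Few levels.* Let $q^*$ be the largest value in $\mathcal P$ for which some $M_i^{q^*}$ has positive rank. If there is none, or if $q^*=0$, then $\operatorname{rev}^*=0$. Otherwise $q^*\le\operatorname{rev}^*$, and no sale takes place at a larger value of $\mathcal P$.

Let $q_1<\dots<q_L$ consist of 0 and the numbers $(1-\varepsilon)^aq^*\ge\varepsilon q^*/(n\ell)$ for integers $a\ge0$. Then $L=O(\varepsilon^{-1}\log(n\ell/\varepsilon))$. Round an optimal schedule with prices in $\mathcal P$ down to these levels. Each of its at most $n\ell$ sales loses at most an $\varepsilon$-fraction of its price, or at most $2\varepsilon q^*/(n\ell)$. So the resulting schedule $p^\circ$ earns at least $(1-3\varepsilon)\operatorname{rev}^*$.

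For prices on these levels, let $Y_\lambda$ be the set of items of level at most $\lambda$, with $Y_0=\emptyset$. By (1),

$$\operatorname{rev}(p)=\sum_{i,\lambda}q_\lambda\big(r_N(Y_\lambda)-r_N(Y_{\lambda-1})\big),\qquad N=M_i^{q_\lambda}.\tag{3}$$

Below, $N$, $\rho$, $Z$, $s$ and $\hat r$ refer to the pair $(i,\lambda)$ under consideration. Let $\delta=\varepsilon/L$. By (2), an error of $\delta\rho$ in every bracket of (3) changes the sum by at most $\varepsilon\operatorname{rev}^*$. Call a pair *small* if $\rho<k/\delta^2$, and *large* otherwise. Large pairs satisfy $k\le\delta\rho$ and $\sqrt\rho\le\delta\rho$.

*Small pairs.* Let $t=\lceil k/\delta^2\rceil+k$. If $n\le t$, we try all assignments of levels. Otherwise we guess the first $t$ items of $p^\circ$ and their levels, the last of which is $\lambda_0$. Prices are *admissible* if they agree with this guess and give all other items level at least $\lambda_0$.

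For admissible prices, each set $Y_\lambda$ is either determined by the guess or has at least $t$ items, according to whether $\lambda<\lambda_0$. By Lemma 6.1, the bracket of a small pair is therefore a known affine function of the indicator variables $x_{h,\lambda}$ for "$h$ has level $\lambda$".

*Large pairs.* For each $\lambda$, we guess the size $y$ of the set $Y^\circ=Y_{\lambda-1}$ of $p^\circ$. If $y>0$, we also guess a sample of $\lceil\delta^{-2}\ln(2\ell)\rceil$ of its items, with repetition. By Hoeffding's inequality and a union bound, some sample estimates $|Y^\circ\setminus Z|$ within $\delta y$ for all followers simultaneously.

Let $u(Y)=|Y|$ if $y<\rho$ and the estimate is at most $s$. Otherwise let $u(Y)=|Y\cap Z|+s$. In both cases $u\ge r_N$. The two candidates differ by $|Y\setminus Z|-s$, which is non-negative when $|Y|\ge\rho$. So for a correct guess,

$$u(Y^\circ)\le\hat r(Y^\circ)+\delta\rho\le r_N(Y^\circ)+2\delta\rho .$$

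Let $\Phi$ arise from (3) by using the affine expressions for small pairs, and $\hat r(Y_\lambda)-u(Y_{\lambda-1})$ for large pairs. For correct guesses and every admissible $p$, Lemma 6.1 gives

$$\Phi(p^\circ)\ge\operatorname{rev}(p^\circ)-2\varepsilon\operatorname{rev}^*,\qquad\operatorname{rev}(p)\ge\Phi(p)-\varepsilon\operatorname{rev}^*.\tag{4}$$

*Rounding.* Each $\hat r$ is a minimum of two affine functions and has a non-negative coefficient. So a linear program maximizes $\Phi$ over all fractional admissible assignments. Let $x$ be an optimal solution, and choose the level of each item independently according to $x$. This preserves the expectation of all affine terms.

We have $\hat r(Y_\lambda)=|Y_\lambda\cap Z|+\min\{\xi,s\}$, where $\xi=|Y_\lambda\setminus Z|$ is a sum of independent indicators. We claim that

$$\mathbb E\min\{\xi,s\}\ge\min\{\mathbb E\xi,s\}-\sqrt s .$$

By decreasing the probabilities, we may assume that $\mathbb E\xi\le s$. Then $\min\{\xi,s\}\ge\mathbb E\xi-|\xi-\mathbb E\xi|$, and the claim follows from $\operatorname{Var}\xi\le s$.

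As $\sqrt s\le\delta\rho$, we get $\mathbb E\,\Phi(p)\ge\Phi(p^\circ)-\varepsilon\operatorname{rev}^*$. The distribution of each $\xi$ can be computed in polynomial time, so the method of conditional expectations finds prices that attain this bound. By (4), they earn at least $(1-7\varepsilon)\operatorname{rev}^*$.

There are $(nL)^t\,(n+1)^{O(L\delta^{-2}\log(2\ell))}$ guesses, which is quasi-polynomial. We return the best prices found. □

**A Constant Factor.** Now suppose only that $R_{k,k}\notin\mathcal C$, where $k\ge2$. We may assume that $n\ge4k$, since otherwise we can enumerate.

Let $Z_i^q$ be the union of the cocircuits of $M_i^q$ with fewer than $k$ items. Let $s_i^q$ be the rank of $E_p\setminus Z_i^q$ in $M_i^q$. Both can be computed in polynomial time. By Lemma 2.2,

$$\text{every flat of }M_i^q\text{ of nullity at least }k\text{ contains }E_p\setminus Z_i^q.\tag{5}$$

We define a value for each item and for each position:

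$$v(h)=\max_{q\in\mathcal P}\ q\cdot|\{i:h\in Z_i^q\}|,\qquad w(b,q)=q\cdot|\{i:s_i^q\ge b\}| .$$

Let $A=\sum_hv(h)$ and $n'=\lceil n/(4k)\rceil$. Let $B$ be the maximum of $\sum_{b=1}^{n'}w(b,q_b)$ over all $q_1\le\dots\le q_{n'}$ in $\mathcal P$.

**Lemma 6.2.** *In polynomial time, we can find prices with revenue at least $A/(3k)$, and prices with revenue at least $B/2$.*

*Proof.* The first bound uses random selection as in Balcan and Blum [3]. Independently with probability $1/k$, offer each item $h$ at the price $q$ that attains $v(h)$. Withhold the other items.

For each $i$ with $h\in Z_i^q$, fix a cocircuit of $M_i^q$ that contains $h$ and has fewer than $k$ items. Follower $i$ buys $h$ if it is the only offered item of this cocircuit. This has probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{3k}$. The method of conditional expectations, applied to these events, gives revenue at least $A/(3k)$.

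For the second bound, compute $q_1,\dots,q_{n'}$ attaining $B$ by dynamic programming. We fill the positions $b=1,\dots,n'$ in turn, with price $q_b$ at position $b$. Consider a follower with $s_i^{q_b}\ge b$. The closure of the first $b-1$ items in $M_i^{q_b}$ has rank less than $s_i^{q_b}$. By (5), its nullity is less than $k$, so it contains fewer than $k$ unused items.

At least $n/2\ge2k$ items are unused. By averaging, one of them would be bought by at least half of these followers. We place it at position $b$, where it earns at least $w(b,q_b)/2$. In the end we withhold all unused items. □

**Lemma 6.3.** $\operatorname{rev}^*\le5A+4kB$.

*Proof.* Take an optimal schedule with prices in $\mathcal P$, and let $I_j=\{h_a:j/2<a\le j\}$. Consider a sale of $h_j$ to follower $i$, and write $Z=Z_i^{p_j}$ and $s=s_i^{p_j}$. We distinguish three cases.

*Case 1: $h_j\in Z$.* These sales earn at most $v(h_j)$ at position $j$, and at most $A$ in total.

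*Case 2: $|I_j\cap Z|\ge j/4$.* By double counting, these sales earn at most $\frac4j\sum_{h\in I_j}v(h)$ at position $j$. The item $h_a$ belongs to $I_j$ only if $a\le j<2a$. So the total is at most $4A$.

*Case 3: all other sales.* The closure of $X_{j-1}$ in $M_i^{p_j}$ misses $h_j\notin Z$. By (5), the sets $X_{j-1}$ and $X_j$ have nullity less than $k$. At least $j/4$ items of $X_j$ lie outside $Z$, so $s\ge j/4-(k-1)$. Also $s\ge1$, because $h_j$ is not a loop. Hence $j/4\le s+k-1\le ks$.

The sales of Case 3 therefore earn at most $w(\lceil j/(4k)\rceil,p_j)$ at position $j$. Choose the largest of these terms in each block of $4k$ positions. The chosen prices are non-decreasing, so the chosen terms sum to at most $B$. The total is thus at most $4kB$. □

Taking the better solution of Lemma 6.2 gives the following result.

**Theorem 6.2.** *If $R_{k,k}\notin\mathcal C$ for some fixed $k\ge2$, then* STACKELBERG $\mathcal C$-PRICING *has a polynomial time $23k$-approximation.*

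It remains to consider (O6). In unit-demand min-buying pricing, each of $\ell$ customers has a budget and a subset $S$ of $n$ items. He buys the cheapest item of $S$ if its price is within his budget. Chalermsook et al. [10] prove that, for every $\varepsilon>0$, this problem has no polynomial time $\log^{1-\varepsilon}(n+\ell)$-approximation unless NP has quasi-polynomial time algorithms.

Such a customer is a follower with choice set $S+g$, where the cost of $g$ is his budget. Under (O6), all these matroids lie in $\mathcal C$. Together with Theorems 5.1, 6.1 and 6.2, this completes the classification.

**Theorem 6.3.** *Let $\mathcal C$ be a minor-closed class of matroids. The following holds for* STACKELBERG $\mathcal C$-PRICING, *both for explicit input and for independence oracles.*

1. *If* (O1) *fails, there is a quasi-polynomial time approximation scheme.*
2. *If* (O1) *holds and* (O6) *fails, the problem is APX-hard and has a polynomial time constant-factor approximation.*
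3. *If* (O6) *holds, there is no polynomial time $\log^{1-\varepsilon}(n+\ell)$-approximation for any $\varepsilon>0$, unless NP has quasi-polynomial time algorithms.*

## 7 Conclusion and Future Work

Within minor-closed classes, and assuming P ≠ NP, pricing for many followers is tractable for exactly two reasons. Either the items stop interacting after the first few positions of the schedule, or the rank functions are uniform apart from coloops and a list of exceptions whose length is polynomial in the input.

We do not know whether the scheme of Theorem 6.1 can be made polynomial. Our NP-hardness proofs use a growing number of followers, and the classification for a fixed number remains open. The reductions for (O3) and (O4) also use many distinct costs. It would be interesting to see how the boundary moves when the number of distinct costs is bounded.
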